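# Spanning-Tree Adaptive Distributed Optimization: A Counterexample and a Short Proof under a Gain Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yue, Baldi, Cao and De Schutter stated that a saddle-point-like algorithm, with gains adapted along a directed spanning tree, minimizes a strictly convex sum of possibly non-convex costs over strongly connected weight-balanced digraphs, for all positive values of its parameters. This paper shows that the statement is false. In a smooth three-agent example satisfying all its hypotheses, both convergence of the estimates and boundedness of the gains fail, for every spanning tree and almost every initial state. We then give a short proof of the stated conclusions for the same algorithm, assuming that a minimizer exists, that the local gradients are globally Lipschitz, and that the gradient gain is below an explicit threshold. The threshold cannot in general be raised by a factor larger than 4/3.**

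***Index Terms*—Distributed optimization, adaptive gains, directed spanning trees, counterexample.**

## I. Introduction

In distributed optimization, $N\ge2$ agents, each knowing one cost $f_i$, exchange information over a network in order to solve

$$\min_{z\in\mathbb R^n}F(z),\qquad F(z)=\sum_{i=1}^N f_i(z).\tag{1}$$

Continuous-time methods for (1) differ in what they ask of the costs and of the network. For convex $f_i$ on weight-balanced digraphs, saddle-point dynamics can fail, and are repaired by a suitably tuned fixed gain [2]. When only the sum is strongly convex, node-based adaptive gains were proposed in [3]. Fixed gains are treated in [4], which proves convergence for Lipschitz gradients, a strongly convex sum and a small gradient gain, and observes numerically that a larger gain can destroy convergence.

Yue, Baldi, Cao and De Schutter [1] adapt only the gains on a directed spanning tree (DST), following the consensus designs of [5], [6]. Their main result, [1, Theorem 1], asserts convergence for a strictly convex sum with no restriction on the parameters.

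That theorem admits no proof at its stated strength, because it is false (Theorem 3 in Sect. V). We are not aware of an earlier counterexample or correction. We prove two substitutes for the unmodified algorithm, on strongly connected weight-balanced digraphs. Theorem 1 recovers both conclusions of [1, Theorem 1] when a minimizer exists, the gradients are globally Lipschitz, and the gradient gain is below a threshold. Theorem 2 keeps the gradient structure of [1] and allows any gain. It gives consensus in time average when the gradients are continuous. If they are uniformly continuous and a minimizer exists, it also gives optimality along every solution whose gains stay bounded.

The proof of Theorem 1 follows the root of the tree, whose equation contains no adaptive gain. It uses one Lyapunov function, and needs no equilibrium analysis, reduced Laplacian, Schur-complement induction or invariance principle. Several ingredients are borrowed. The function $U_m$ of Lemma 3 and its cancellation come from the DST method [1], [5], [6], and the variable $x+y$ is used in [1]. Adding a squared tracking error to the cost is familiar from gradient tracking, e.g., [7]. The guiding idea, that high-gain adaptation needs stable zero dynamics, is classical [8].

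## II. Preliminaries and Problem Setup

### A. Notations

All vector norms are Euclidean. A vector $v=\mathrm{col}(v_1,\dots,v_N)$ has blocks $v_i\in\mathbb R^n$, and an $N\times N$ matrix acts on it blockwise. Let $\Pi=\mathbf I_N-\mathbf 1_N\mathbf 1_N^T/N$ and $\theta=\sqrt{1-1/N}$. Write

$$\nabla f(x)=\mathrm{col}(\nabla f_1(x_1),\dots,\nabla f_N(x_N)),\qquad G(z)=\nabla f(\mathbf 1_N\otimes z).$$

The letter $C$ denotes positive constants that may change from line to line. They never depend on time or on the parameter $m$ introduced below.

### B. Graph Theory and Technical Lemmas

The digraph $\mathcal G$ has weights $w_{ij}>0$ if agent $i$ receives from $j\ne i$, and $w_{ij}=0$ otherwise. Its Laplacian is given by $(Lv)_i=\sum_jw_{ij}(v_i-v_j)$. It is *weight-balanced* if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. Let $\lambda$ be the second smallest eigenvalue of $(L+L^T)/2$.

Fix a DST and label its root $1$. A node $k\ge2$ has a parent $\pi(k)$, a set of children $\mathcal C_k$, and a depth $h_k\ge1$. Define $(Dv)_k=v_{\pi(k)}-v_k$ for $k=2,\dots,N$.

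*Lemma 1:* If $\mathcal G$ is strongly connected and weight-balanced, then $\lambda>0$, $\Pi L=L\Pi=L$, $D\Pi=D$, and

$$v^TLv\ge\lambda\|\Pi v\|^2,\qquad \|(\Pi v)_1\|\le\theta\|\Pi v\|,\qquad \|\Pi v\|\le\|v-\mathbf 1_N\otimes v_1\|\le N\|Dv\|.$$

*Proof.* The rows and columns of $L$ sum to zero, and $D$ vanishes on vectors with equal blocks. This gives the identities. Moreover, $v^TLv=\frac12\sum_{i,j}w_{ij}\|v_i-v_j\|^2$ vanishes only when $\Pi v=0$, which gives $\lambda>0$ and the first inequality. The second follows from $\Pi v=\Pi(\Pi v)$, since the first row of $\Pi$ has norm $\theta$. For the third, $\Pi$ is an orthogonal projection, and summing along the tree gives $\|v_i-v_1\|\le\sqrt N\|Dv\|$. ■

*Lemma 2:* Let $F$ be differentiable and strictly convex, with minimizer $z^*$. For each $\rho>0$ there is $\kappa>0$ such that

$$(z-z^*)^T\nabla F(z)\ge F(z)-F(z^*)\ge\kappa\|z-z^*\|\quad\text{whenever }\|z-z^*\|\ge\rho.$$

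*Proof.* The first inequality is convexity. For the second, let $\kappa\rho>0$ be the minimum of $F-F(z^*)$ on the sphere $\|z-z^*\|=\rho$, and use convexity along rays from $z^*$. ■

### C. Problem Setup

The algorithm [1, Eqns. (4)–(5)] has parameters $\gamma_1,\gamma_2>0$ and reads

$$\dot x_i=-\gamma_1\nabla f_i(x_i)-\sum_j\alpha_{ij}(x_i-x_j)-\sum_jw_{ij}(y_i-y_j),\qquad \dot y_i=\sum_j\alpha_{ij}(x_i-x_j).\tag{2}$$

Off the tree, $\alpha_{ij}=w_{ij}$. On the tree, $\alpha_{k,\pi(k)}=w_{k,\pi(k)}+b_k$, where, with $e=Dx$,

$$\dot b_k=\gamma_2\Big(e_k-\sum_{j\in\mathcal C_k}e_j\Big)^Te_k,\qquad b_k(0)=0,\qquad k=2,\dots,N.\tag{3}$$

*Assumption 1:* The digraph $\mathcal G$ is strongly connected and weight-balanced.

*Assumption 2:* Each $f_i$ is differentiable, and $F$ is strictly convex with a minimizer $z^*$.

*Assumption 3:* $\nabla f_i(z)=\Upsilon z+\psi_i(z)$, with a common matrix $\Upsilon\ge0$ and $\|\psi_i(z)\|\le K$ for all $z$ and $i$.

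According to [1, Theorem 1 and Remark 5], these assumptions imply that $x_i\to z^*$ for all $i$ and that the gains have finite limits, for any DST, any $\gamma_1,\gamma_2>0$, and any $x(0),y(0)$.

*Remark 1:* In [1], the existence of $z^*$ is inferred from strict convexity. It has to be assumed, as $F(z)=z+\sqrt{1+z^2}$ shows. The counterexample of Sect. V is unrelated to this point.

## III. Convergence under a Gain Condition

Set $u_1=0$ and $u_k=b_ke_k$ for $k\ge2$. Then (2) becomes

$$\dot x=u-r,\qquad \dot y=Lx-u,\qquad r:=\gamma_1\nabla f(x)+L(x+y).\tag{4}$$

The adaptive input $u$ enters neither $\dot x_1$ nor $\dot x+\dot y$. The next lemma describes its effect on $e$.

*Lemma 3:* Let $c_k=(2N)^{h_k}$ for $k\ge 2$, and for $m\ge0$ let

$$U_m=\frac12\|e\|^2+\frac1{2\gamma_2}\|b-mc\|^2.$$

Along (3)–(4),

$$c^T\dot b\ge\gamma_2\|e\|^2,\qquad \dot U_m\le-e^TDr-m\|e\|^2.\tag{5}$$

*Proof.* See the appendix. ■

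*Theorem 1:* Let Assumptions 1–2 hold, and let each $\nabla f_i$ be globally Lipschitz. Let $\ell$ be a Lipschitz constant of $z\mapsto\Pi G(z)$, and suppose that

$$\gamma_1\theta\ell<\lambda.\tag{6}$$

Then, for any DST, any $\gamma_2>0$ and any $x(0),y(0)$, the solution of (2)–(3) exists for all $t\ge0$, each $x_i$ tends to $z^*$, and each gain has a finite limit.

*Proof.* Evaluate all the gradients in $r$ at the root, by setting

$$q=\gamma_1G(x_1)+L(x+y),\qquad p=\Pi q,\qquad d=r-q=\gamma_1\big(\nabla f(x)-G(x_1)\big).$$

Then $d_1=0$, and Lemma 1 gives $\|d\|+\|Lx\|\le C\|e\|$. The blocks of $q$ have average $q_1-p_1=\frac{\gamma_1}N\nabla F(x_1)$. By (4),

$$\dot x_1=-q_1,\qquad \dot p=\gamma_1\frac{d}{dt}\Pi G(x_1)-Lp+L(Lx-d).$$

Here $\Pi G(x_1(t))$ is locally Lipschitz in $t$, and its derivative has norm at most $\ell\|q_1\|$ almost everywhere. Since $Dr=D(p+d)$, Lemmas 1 and 3 give, almost everywhere,

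$$\begin{aligned}
\frac{d}{dt}\frac{\gamma_1}{N}F(x_1)&=-(q_1-p_1)^Tq_1\le-\|q_1\|^2+\theta\|p\|\|q_1\|,\\
\frac{d}{dt}\frac12\|p\|^2&\le\gamma_1\ell\|p\|\|q_1\|-\lambda\|p\|^2+C\|p\|\|e\|,\\
\dot U_m&\le C\|p\|\|e\|+(C-m)\|e\|^2.
\end{aligned}$$

Consider the nonnegative, locally absolutely continuous function

$$V=\frac{\lambda\gamma_1}{N\theta^2}\big(F(x_1)-F(z^*)\big)+\frac12\|p\|^2+U_m.$$

Put $A=\|q_1\|/\theta$, $B=\|p\|$ and $\varepsilon=(\lambda-\gamma_1\theta\ell)/4>0$. Then

$$\begin{aligned}
\dot V&\le-\lambda(A^2+B^2)+(\lambda+\gamma_1\theta\ell)AB+CB\|e\|+(C-m)\|e\|^2\\
&\le-2\varepsilon(A^2+B^2)+CB\|e\|+(C-m)\|e\|^2.
\end{aligned}$$

By Young's inequality, a sufficiently large fixed $m$ yields

$$\dot V\le-\varepsilon\big(\|q_1\|^2+\|p\|^2\big)-\|e\|^2.\tag{7}$$

Hence $F(x_1)$, $p$, $e$ and $b$ are bounded. Lemma 2 bounds $x_1$, so $x$, $q$, $\dot x$ and $\dot y$ are bounded too. In particular, the solution exists for all $t\ge0$.

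The functions $q_1$, $p$ and $e$ are therefore Lipschitz in $t$, and by (7) they are square integrable. A uniformly continuous, square integrable function on $[0,\infty)$ tends to zero (Barbalat's lemma). Thus $e\to0$ and $\nabla F(x_1)=N(q_1-p_1)/\gamma_1\to0$. Lemma 2 gives $x_1\to z^*$, and then $x_i\to z^*$ for all $i$. Finally, $|\dot b_k|\le C\|e\|^2$ is integrable, so $b_k$ converges. ■

*Remark 2:* Theorem 1 needs neither Assumption 3 nor strong convexity. If $\nabla f_i(z)=\Upsilon z+\psi_i(z)$ with $\psi_i$ being $\ell_i$-Lipschitz, one can take $\ell=(\sum_i\ell_i^2)^{1/2}$, whatever $\Upsilon$ is. Condition (6) does require some global information, which [1] aimed to avoid, but no eigenvalue has to be computed. If $\underline w$ is the smallest weight $w_{k,\pi(k)}$, then $v^TLv\ge\frac12\underline w\|Dv\|^2$, so $\lambda\ge\underline w/(2N^2)$.

## IV. Guarantees for Arbitrary Gradient Gain

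Without (6), the following part of [1, Theorem 1] survives.

*Theorem 2:* Let Assumptions 1 and 3 hold with continuous $\psi_i$. For any DST and any $\gamma_1,\gamma_2>0$, every maximal solution of (2)–(3) has the following properties.

1) It exists for all $t\ge0$, and $\frac1T\int_0^T\|e\|^2dt=O(T^{-1/2})$ as $T\to\infty$.
2) If Assumption 2 also holds, the $\psi_i$ are uniformly continuous, and the gains are bounded, then the gains converge and each $x_i$ tends to $z^*$.

*Proof.* Let $\sigma=\Pi(x+y)$, so that $\dot\sigma=-L\sigma+Lx-\gamma_1\Pi\nabla f(x)$. Assumption 3 and Lemma 1 give $\|\Pi\nabla f(x)\|\le C(1+\|e\|)$. Hence

$$\frac d{dt}\|\sigma\|^2\le-\lambda\|\sigma\|^2+C(1+\|e\|^2),\qquad \|Dr\|\le C(1+\|e\|+\|\sigma\|).\tag{8}$$

By (5), (8) and Young's inequality, there is $C_0$ such that, for all $m\ge0$,

$$\frac d{dt}\big(\|\sigma\|^2+U_m\big)\le C_0+(C_0-m)\|e\|^2.$$

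Taking $m=C_0$ bounds $\sigma$, $e$ and $b$ on bounded time intervals. There, the right-hand sides of (4) grow at most linearly in $x$, which excludes finite escape. Taking $m=C_0+\sqrt T$ and integrating gives

$$\sqrt T\int_0^T\|e\|^2dt\le\|\sigma(0)\|^2+U_m(0)+C_0T=O(T).$$

This proves 1).

For 2), let $C$ also depend on the solution. Since $b$ is bounded, the first inequality in (5) makes $e$ square integrable. So $b$ converges, and $\sigma$ is bounded by (8). Then $\|\dot e\|=\|Du-Dr\|\le C(1+\|e\|)$, and the Cauchy–Schwarz inequality shows that $e$ is uniformly continuous. Thus $e\to0$ and $u\to0$.

By (4) and uniform continuity of the gradients, the average $\bar x=\frac1N\sum_ix_i$ satisfies

$$\dot{\bar x}=-\frac{\gamma_1}N\nabla F(\bar x)+o(1).$$

Fix $\rho>0$ and take $\kappa$ from Lemma 2. For large $t$, we have $\frac d{dt}\|\bar x-z^*\|\le-\gamma_1\kappa/(2N)$ whenever $\|\bar x-z^*\|\ge\rho$. So $\|\bar x-z^*\|\le\rho$ eventually. Since $\rho$ is arbitrary and $e\to0$, each $x_i$ tends to $z^*$. ■

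## V. A Counterexample

Take $N=n=3$ and $w_{ij}=1$ for all $i\ne j$. Given $\gamma_1>0$ and $6<a<9$, let

$$f_i(z)=\frac1{\gamma_1}\Big(\frac32\|z\|^2+a\cos z^{(i)}\Big),\qquad i=1,2,3,\tag{9}$$

where $z^{(i)}$ is the $i$-th coordinate of $z$. Assumption 1 is clear. Assumption 3 holds with $\Upsilon=(3/\gamma_1)\mathbf I_3$ and $K=a/\gamma_1$. Assumption 2 holds with $z^*=0$, because $\nabla F(0)=0$ and $\nabla^2F\ge\frac{9-a}{\gamma_1}\mathbf I_3$.

The example is invariant under simultaneous permutations of agents and coordinates. Labeling the root $1$ therefore loses no generality.

*Theorem 3:* For this example, take any DST, any $\gamma_2>0$, and any initial state with $x_1^{(1)}(0)\ne0$. Then $x_1$ does not converge to $z^*$, and the vector of gains is unbounded. In particular, [1, Theorem 1] is false.

*Proof.* The solution exists for all $t\ge0$ by Theorem 2. Let $X_i$ and $Y_i$ be the first coordinates of $x_i$ and $y_i$, and put

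$$\xi=X_1,\qquad g(\xi)=3\xi-a\sin\xi,\qquad \eta=(2X_1-X_2-X_3)+(2Y_1-Y_2-Y_3).$$

The first coordinates of $\gamma_1\nabla f_i(x_i)$, $i=1,2,3$, are $g(\xi)$, $3X_2$ and $3X_3$. No tree edge enters the root, so (2) gives

$$\dot\xi=-g(\xi)-\eta.$$

Since $\dot x+\dot y=-\gamma_1\nabla f(x)-Ly$ and $L^2=3L$,

$$\dot\eta=-2g(\xi)+3(X_2+X_3)-3(2Y_1-Y_2-Y_3)=-2g(\xi)+6\xi-3\eta.$$

These two equations are closed and contain no adaptive gain. Eliminating $\eta$ gives the Liénard equation

$$\ddot\xi+(6-a\cos\xi)\dot\xi+9\xi-a\sin\xi=0.\tag{10}$$

Its energy $E=\frac12\dot\xi^2+\frac92\xi^2-a(1-\cos\xi)$ satisfies

$$E\ge\frac12\dot\xi^2+\frac{9-a}2\xi^2,\qquad \dot E=(a\cos\xi-6)\dot\xi^2.$$

As $\xi(0)\ne0$, uniqueness for (10) shows that $(\xi,\dot\xi)$ never vanishes. So $E>0$ at all times.

Suppose that $\xi\to0$. Since $a>6$, $E$ is nondecreasing after some time $t_0$. Also $E-\frac12\dot\xi^2\to0$, so $\dot\xi^2\ge E(t_0)>0$ for all large $t$. Then $\dot\xi$ eventually keeps its sign and $\xi$ is unbounded, a contradiction.

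Thus $x_1\not\to z^*$. The $\psi_i$ are uniformly continuous, so statement 2) of Theorem 2 shows that the gains are unbounded. ■

*Remark 3:* The derivation of (10) does not use (3), so no other law for the tree gains can rescue the claim. Nor can a small $K$: replacing $\cos z^{(i)}$ in (9) by $\delta^2\cos(z^{(i)}/\delta)$, with $\delta>0$, multiplies $K$ by $\delta$, while $\xi/\delta$ still solves (10).

*Remark 4:* In the example, $\lambda=3$, $\theta^2=2/3$, and one can take $\ell=a\theta/\gamma_1$. Hence $\gamma_1\theta\ell/\lambda=2a/9$, which tends to $4/3$ as $a\downarrow6$. Theorem 1 therefore becomes false if the right-hand side of (6) is multiplied by any constant larger than $4/3$.

*Remark 5:* The argument of [1] breaks down in the proof of its Lemma 4. There, $\dot V\le0$ is obtained only where $\|e\|^2\ge\delta$, for a function $V$ that depends on $\delta$. Where $\|e\|^2<\delta$, that function may increase and the gains may grow. Neither boundedness nor the use of LaSalle's principle is then justified, and Theorem 3 shows that the lemma itself is false.

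## VI. Conclusions

Adapting the gains on a directed spanning tree does not by itself guarantee optimality for a strictly convex sum of non-convex costs, since the root can obey an unstable equation that the gains do not affect. On strongly connected weight-balanced digraphs, when a minimizer exists and the gradients are globally Lipschitz, condition (6) restores convergence of both the estimates and the gains. The best constant in (6) lies between $1$ and $4/3$, and we have not determined it. The weight-balancing results of [1, Sect. IV] are not examined here.

## Appendix: Proof of Lemma 3

By (3) and the Cauchy–Schwarz inequality,

$$\frac{\dot b_k}{\gamma_2}\ge\frac12\|e_k\|^2-\frac12\Big\|\sum_{j\in\mathcal C_k}e_j\Big\|^2\ge\frac12\|e_k\|^2-\frac N2\sum_{j\in\mathcal C_k}\|e_j\|^2.$$

Multiply by $c_k$ and sum over $k\ge2$. Each node has only one parent, so the coefficient of $\|e_k\|^2$ is at least

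$$\frac{c_k}2-\frac N2\cdot\frac{c_k}{2N}=\frac{c_k}4\ge1.$$

This is the first inequality in (5). Next, collecting terms by $u_k$ and using $u_1=0$,

$$e^TDu=\sum_{k\ge2}u_k^T\Big(\sum_{j\in\mathcal C_k}e_j-e_k\Big)=-\frac{b^T\dot b}{\gamma_2}.$$

Since $\dot e=Du-Dr$, we obtain $\dot U_m=-e^TDr-m\,c^T\dot b/\gamma_2$, and the second inequality follows from the first. ■
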